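# How Accurately Can Sufficient Forecasting Directions Be Estimated? Sharp Rates with Smooth Non-Normal Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient forecasting (Fan, Xue and Yao, 2017) estimates the combinations of latent factors that drive a target series. With $p$ predictors and $T$ periods, its error is $O_p(T^{-1/2}+p^{-1/2})$. We ask how far the term in $p$ can be reduced when the link and the idiosyncratic covariance are unknown. The numbers of factors and indices are fixed, and error is measured by the factor exposure of the estimated indices. If an irrelevant factor is normal and independent of the others, no estimator improves on $p^{-1}$. If no combination of irrelevant factors is both normal and independent of the indices, we attain $T^{-1/2}+p^{-q/2}$, where $q$ is the number of bounded moments of the standardized cross-sectional average of the errors. This upper bound requires smooth, rapidly decaying densities and a non-degeneracy condition on the slices. We construct a model satisfying these conditions in which the rate is exactly minimax. Under the usual fourth-moment condition, the exponent $1/2$ can therefore be raised to $2$, and in general no further.

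## 1 Introduction

Factor models allow a large panel of predictors to be summarized by a few series before a forecast is made. Fan, Xue and Yao (2017), henceforth FXY, added a second reduction. They applied sliced inverse regression (Li, 1991) to the principal components, and so recovered the predictive directions without specifying the forecasting function. Their error bound is $T^{-1/2}+p^{-1/2}$. It guarantees root-$T$ accuracy only when $T=O(p)$.

Luo, Xue, Yao and Yu (2022) and Yu, Yao and Xue (2022) extended the theory to other inverse moments and to a diverging number of factors. For linear forecasts, estimated factors are known to cause a bias of order $p^{-1}$, which is harmless when $T=o(p^2)$ (Bai and Ng, 2006; Gonçalves and Perron, 2014). Corrections for this bias estimate the covariance of the averaged errors, using structure such as sparsity (Gonçalves and Perron, 2020). Dimension reduction with measurement error similarly uses a known or separately estimable error covariance (Carroll and Li, 1992; Li and Yin, 2007). Lower bounds such as that of Bing, He and Wang (2025) concern prediction risk and do not determine how well the directions can be learned.

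The approximate factor model of FXY does not make the covariance of the averaged errors estimable. It is therefore natural to expect $p^{-1}$ to be the limit. We show that this is correct when there is an independent normal irrelevant factor, and that it can fail by an arbitrary power of $p$ otherwise.

Our contribution has two parts.

1. Under the smoothness, slicing and non-normality conditions of Section 3, we construct an estimator with error $O_p(T^{-1/2}+p^{-q/2})$. It needs no knowledge of the link, the factor law or the error law. For $q=4$, it is root-$T$ consistent throughout $T=O(p^4)$.
2. We construct observationally identical models, satisfying the same conditions, whose directions differ by order $p^{-q/2}$. For $q\ge4$, their errors satisfy all the error assumptions of FXY.

Several ideas come from earlier work. Identification through non-normality goes back to Reiersøl (1950). Bonhomme and Robin (2009) and Ben-Moshe (2021) develop it for linear models, and Schennach and Hu (2013) for a scalar regressor with additive regression error. Expansions for small measurement errors are due to Chesher (1991), and Evdokimov and Zeleneev (2023) estimate the error moments in such expansions as nuisance parameters. We apply that device to a conditional independence restriction with an unknown link. The main new steps are a characterization of when the nuisance parameters can imitate a change of direction, and the matching lower bound.

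Section 2 describes the estimator, Section 3 states the results, and Section 4 gives examples. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Corrected sufficient forecasting

### 2.1 Factor model and loss

We observe $(x_t,y_{t+1})$, $t=1,\dots,T$, from
$$y_{t+1}=g(\Phi'f_t,\epsilon_{t+1}),\qquad x_t=Bf_t+u_t. \tag{2.1}$$
Here $x_t\in\mathbb R^p$, $f_t\in\mathbb R^K$, and $\Phi$ has $L$ orthonormal columns. The integers $1\le L<K$ are fixed and known. Since $B$ is unknown, we may rotate the factors so that $\Phi=(I_L,0)'$. Write $f_t=(r_t',s_t')'$, where $r_t\in\mathbb R^L$ contains the predictive indices and $s_t$ the irrelevant factors.

An estimator is a $p\times L$ matrix of weights $\widehat\Xi$. It produces the indices
$$\widehat\Xi'x_t=(B'\widehat\Xi)'f_t+\widehat\Xi'u_t,$$
so it selects the factor directions $B'\widehat\Xi$. We use the loss
$$\ell(\widehat\Xi,B)=\|\Pi(B'\widehat\Xi)-\Pi(\Phi)\|,$$
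where $\Pi(\cdot)$ projects onto the column space and $\|\cdot\|$ is the spectral norm. This loss does not depend on a choice of principal axes. For the weights $\widehat\xi_1,\dots,\widehat\xi_L$ in Corollary 3.1 of FXY, their analysis gives $\ell=O_p(T^{-1/2}+p^{-1/2})$.

### 2.2 The correction

Fix a partition $I_1,\dots,I_H$ of the range of $y$. Let $\pi$ be the density of $f_t$, and define
$$\pi_h(r,s)=\pi(r,s)\Pr(y_{t+1}\in I_h\mid r_t=r),\qquad m_h(r)=\int\pi_h(r,s)\,ds.$$
Put $m=(m_1,\dots,m_H)'$ and $\kappa(r,b)=E(e^{ib's_t}\mid r_t=r)$. At frequency $\omega=(a,b)$, the Fourier transform of $(\pi_1,\dots,\pi_H)'$ is
$$\chi(a,b)=\int e^{ia'r}\kappa(r,b)\,m(r)\,dr. \tag{2.2}$$
Sufficiency of $r_t$ is reflected in the fact that $\kappa$ is the same for all slices.

For vectors, write $v\wedge w=vw'-wv'$. For $F,G:\mathbb R^K\to\mathbb C^H$, define the contrast
$$\mathcal C(F,G)(z,b,\tilde b)=\int_{\mathbb R^L}F(a,b)\wedge G(z-a,\tilde b)\,da.$$
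Since $m(r)\wedge m(r)=0$, the convolution theorem gives
$$\mathcal C(\chi,\chi)=0. \tag{2.3}$$

The principal components violate (2.3) for two reasons. The estimated indices are slightly exposed to $s_t$, and all components contain a small noise. We undo the first effect by a linear transformation and the second by a polynomial multiplier.

Let $\|\cdot\|_*$ be the $L^2$ norm with weight $\exp(-|z|^2-|b|^2-|\tilde b|^2)$. For an integer $q\ge2$, let $\mathcal P_q$ be the real polynomials on $\mathbb R^K$ whose monomials have degrees $2,\dots,q-1$, with norm $|P|=\sup_{|v|\le1}|P(v)|$. Set
$$\rho_{p,T}=T^{-1/2}+p^{-q/2}.$$

**Algorithm 1** (Corrected sufficient forecasting).

- **Step 1.** Let $\widehat U,\widehat V$ contain the leading $K$ eigenvectors and eigenvalues of $\widehat\Sigma=T^{-1}\sum_t x_tx_t'$. Put $\widehat f_t=\widehat V^{-1/2}\widehat U'x_t$.
- **Step 2.** Put $\bar f_h=T^{-1}\sum_t\widehat f_t1\{y_{t+1}\in I_h\}$. Let $\widehat\Psi$ contain all eigenvectors of $\sum_h\bar f_h\bar f_h'$, ordered by decreasing eigenvalue. Split $\widehat W=\widehat U\widehat V^{-1/2}\widehat\Psi=(\widehat W_1,\widehat W_2)$ after column $L$.
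- **Step 3.** Put $\widehat\varphi_h(\omega)=T^{-1}\sum_t1\{y_{t+1}\in I_h\}e^{i\omega'\widehat W'x_t}$. For $D\in\mathbb R^{L\times(K-L)}$ and $P\in\mathcal P_q$, define
$$\widehat F_{D,P}(a,b)=1\{|a|\le T^{1/(4q+4K)}\}\,\{1+P(i\omega/\sqrt p)\}\,\widehat\varphi(a,b-D'a).$$
- **Step 4.** Let $(\widehat D,\widehat P)$ minimize $\|\mathcal C(\widehat F_{D,P},\widehat F_{D,P})\|_*+\rho_{p,T}|P|$ subject to $\|D\|\le p^{-1/2}$. Return $\widehat\Xi=\widehat W_1-\widehat W_2\widehat D'$.

Steps 1 and 2 are a fixed-slice version of the FXY procedure, whose output is $\widehat W_1$. Step 4 is an optimization in a fixed dimension, and its tuning involves no unknown constants.

## 3 Asymptotic properties

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the maximum absolute column sum, and $\bar q=\max(q,8)$. A Schwartz function is a smooth function that, together with all its derivatives, decays faster than every power.

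### 3.1 Assumptions

**Assumption 3.1** (Factors and link). The link and the law of the process $(f_t,\epsilon_{t+1})$ do not depend on $p$ or $T$, and $\epsilon_{t+1}$ is independent of $f_t$. Moreover:

1. $Ef_t=0$, $\operatorname{cov}(f_t)=I_K$ and $E(s_t\mid r_t)=0$.
2. The vectors $E(r_t1\{y_{t+1}\in I_h\})$, $h\le H$, span $\mathbb R^L$.
3. Each $\pi_h$ is a strictly positive Schwartz function.

Parts 1 and 2 are the linearity and rank conditions of sufficient forecasting. Part 3 is additional.

**Assumption 3.2** (Loadings and errors). For a constant $M$:

1. The rows of $B$ have norm at most $M$, and $\lambda_{\min}(B'B)\ge p/M$.
2. The process $\{u_t\}$ is independent of $\{(f_t,\epsilon_{t+1})\}$. The joint process is strictly stationary, with strong mixing coefficients $\alpha(n)\le Me^{-n/M}$.
3. $Eu_t=0$, $E|u_{it}|^{\bar q}\le M$, and $\Sigma_u=\operatorname{cov}(u_t)$ satisfies $\|\Sigma_u\|_1\le M$.
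4. $E|p^{-1/2}B'u_t|^q\le M$.

For $q=2$, part 4 follows from the other parts after enlarging $M$. For $q=4$, it is a standard condition used by Fan, Liao and Mincheva (2013), although FXY do not impose it. Let $\mathcal M_p(q,M)$ denote the class of loadings and error processes satisfying Assumption 3.2.

**Assumption 3.3** (Informative slices). At least one of the following holds.

- (a) The vectors $\partial^\alpha m(r)$, $0\le|\alpha|<q$, are linearly independent for all $r$ in a dense subset of $\mathbb R^L$.
- (b) The vectors $r_t$ and $s_t$ are independent, and there is no direction in $\mathbb R^L$ along which all the slice probabilities $\Pr(y_{t+1}\in I_h\mid r_t=r)$ are constant.

Condition (a) allows dependent factors. For one index, $q$ slices can suffice, as Section 4.1 shows. The second requirement in (b) says that no index becomes redundant after slicing. The algorithm is the same in both cases.

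### 3.2 Rate of convergence

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.3 hold, and that*
$$\text{there is no }e\ne0\text{ for which }e's_t\text{ is both normal and independent of }r_t. \tag{3.1}$$
*Let $p,T\to\infty$ at any relative rate. Then, uniformly over $\mathcal M_p(q,M)$, Algorithm 1 satisfies*
$$\ell(\widehat\Xi,B)=O_p(T^{-1/2}+p^{-q/2}),\qquad \|\widehat\Xi\|=O_p(p^{-1/2}).$$

Condition (3.1) does not require any particular cumulant to be nonzero. The predictive indices themselves may be normal.

**Remark 3.1.** Without the correction, Lemma 6.1 gives $\ell(\widehat W_1,B)=O_p(T^{-1/2}+p^{-1})$ under Assumptions 3.1 and 3.2 alone. This is the analogue of the familiar rate for linear forecasts.

### 3.3 Lower bounds

In this subsection, $(f_t,\epsilon_{t+1})$ is i.i.d., Assumption 3.1 holds, and $M$ is a sufficiently large constant. The results hold for all $p\ge K$ and $T\ge1$. We call $\varepsilon$ a *lower bound* if
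$$\inf_{\widehat\Xi}\ \sup_{\mathcal M_p(q,M)}\Pr\{\ell(\widehat\Xi,B)\ge\varepsilon\}\ge\tfrac14.$$
The infimum includes estimators that know the law of $(f_t,y_{t+1})$. Constants $c>0$ do not depend on $p$ or $T$.

The first result shows that Theorem 3.1 cannot be improved under its assumptions.

**Theorem 3.2.** *Fix $K>L\ge1$, $H\ge L+1$ and $q\ge2$. The factor law and link of Section 4.2 satisfy Assumptions 3.1 and 3.3 and condition (3.1). For this model,*
$$c\,(T^{-1/2}+p^{-q/2})$$
*is a lower bound. The term $p^{-q/2}$ comes from two models whose observations have exactly the same law.*

Up to an arbitrarily small power of $T$, the same obstruction occurs in a broad family.

**Theorem 3.3.** *Suppose that one irrelevant factor is infinitely divisible and independent of all the other factors. Suppose also that $(f_t,y_{t+1})$ has a density, with respect to Lebesgue measure times a measure on the range of $y$, whose derivatives of every order in $f$ are integrable. Then, for every $\gamma>0$, $c_\gamma p^{-q/2}T^{-\gamma}$ is a lower bound.*

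Finally, a non-normality condition is needed however many moments the errors have.

**Proposition 3.1.** *If one irrelevant factor is normal and independent of all the other factors, then $c/p$ is a lower bound for every $q$.*

**Corollary 3.1.** *Suppose in addition that Assumption 3.3 holds and $q\ge3$. Assume that $K=L+1$, or that the factors are mutually independent, or that their law is spherical. Then the rate $T^{-1/2}+p^{-q/2}$ is attainable uniformly over $\mathcal M_p(q,M)$, along all sequences $p,T\to\infty$, if and only if (3.1) holds.*

**Remark 3.2.** For $q\ge4$, all our lower-bound constructions satisfy Assumption 3.3 of FXY on the errors. Also, the competing loading matrices have the same column space, and their rows are functions of a known group label. Thus the bounds persist when the loadings are exact but unknown functions of an observed covariate.

## 4 Examples

### 4.1 A single index with additive noise

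Let $L=1$, and let $f_t$ have a positive Schwartz density satisfying Assumption 3.1(1). Take
$$y_{t+1}=g_0(r_t)+\epsilon_{t+1},$$
where $g_0$ is a strictly increasing polynomial and $\epsilon_{t+1}$ is standard normal. Use any $H\ge q$ intervals of positive length as slices.

The slice probabilities are $G_h(g_0(r))$, where $G_h$ is the Gaussian convolution of the indicator of $I_h$. They are positive and have polynomially bounded derivatives, which gives Assumption 3.1(3). The probability of the top slice is strictly increasing in $r$, which gives Assumption 3.1(2).

The functions $G_h$ are analytic and linearly independent, so $m_1,\dots,m_q$ are linearly independent on every interval. If their Wronskian vanished throughout an interval, they would be dependent on a subinterval. Hence Assumption 3.3(a) holds.

In particular, take $y_{t+1}=r_t+\epsilon_{t+1}$, with $r_t$ normal, one independent irrelevant factor, i.i.d. factors and regression errors, and $q=4$. If the irrelevant factor is normal, the error cannot fall below order $p^{-1}$. If it is logistic, Algorithm 1 attains $T^{-1/2}+p^{-2}$. The logistic law is infinitely divisible, so Theorem 3.3 shows that the exponent $2$ is then best possible.

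### 4.2 A model with an exact minimax rate

Let all coordinates of $f_t$ be independent.

Give each coordinate of $r_t$ a symmetric positive Schwartz density with variance one and compactly supported Fourier transform. To obtain one, square the Fourier transform of a nonzero real even $C_c^\infty$ function, convolve with a normal density, normalize and rescale.

Let each coordinate of $s_t$ have characteristic function $e^{\Lambda}$, where
$$\Lambda(b)=\int(e^{ibz}-1)\,\nu(dz),\qquad \nu(dz)=c_0|z|^{-3/2}e^{-|z|}\,dz, \tag{4.1}$$
and $c_0$ makes the variance one. This is the law of the difference of two i.i.d. inverse Gaussian variables. Its density is positive and Schwartz.

Let $y_{t+1}$ take the values $1,\dots,H$, one in each slice, with
$$H\Pr(y_{t+1}=h\mid r_t=r)=
\begin{cases}
1+(2L)^{-1}\sin(\tau r_h),&h\le L,\\
1-(2L)^{-1}\sum_{l\le L}\sin(\tau r_l),&h=L+1,\\
1,&h>L+1.
\end{cases}$$
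Choose $\tau>0$ small enough that $E\{r_{1t}\sin(\tau r_{1t})\}>0$. Then Assumptions 3.1 and 3.3(b) hold, and Cramér's theorem gives (3.1). Each $m_h$ has a compactly supported Fourier transform.

## 5 Discussion

Under our assumptions, the accuracy of the forecasting directions depends on the law of the factors that do not enter the forecast. An independent normal factor allows the error covariance to conceal a change of direction of size $p^{-1}$. Under (3.1), the error moments of order below $q$ cannot conceal such a change. Rare common jumps in the errors still can, and the moment condition permits them with probability of order $p^{-q/2}$.

The results concern directions. An individual estimated index still contains idiosyncratic noise of order $p^{-1/2}$, and we claim no faster rate for forecasts or for the principal axes of $B$. The constants in Theorem 3.1 depend on the factor law and the link. The lower bound $p^{-q/2}$ is not asserted for every non-normal law. Our upper bound does not cover polynomially tailed factors, nonsmooth slice probabilities, or dependent $r_t$ and $s_t$ for which Assumption 3.3(a) fails. The last case includes additive-noise links with several indices.

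## 6 Appendix

We use the following standard results.

- **Davydov (1968).** Variables $X,Y$ that are $n$ periods apart satisfy $|\operatorname{cov}(X,Y)|\le C\alpha(n)^{1/2}\|X\|_{L^4}\|Y\|_{L^4}$.
- **Davis and Kahan (1970).** Perturbing a symmetric matrix by $\Delta$ changes a leading eigenprojection by at most $C\|\Delta\|$ divided by the corresponding eigengap.
- **Marcinkiewicz's theorem** (Lukacs, 1970). If the exponential of a polynomial is a characteristic function, the polynomial has degree at most two.
- **Cramér's theorem** (Lukacs, 1970). If a sum of independent variables is normal, each summand is normal or constant.

Constants below do not depend on $p$, $T$ or the element of $\mathcal M_p(q,M)$. We omit time subscripts when possible.

### 6.1 Proof of Theorem 3.1

We first describe the population counterpart of Steps 1 and 2. Blocks of $K\times K$ matrices follow the partition $(r,s)$.

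**Lemma 6.1.** *Under Assumptions 3.1 and 3.2, for large $p$ there is a deterministic $W=(W_1,W_2)$ such that, with $A=W'B$,*
$$\|W\|\le Cp^{-1/2},\qquad A=I_K+O(p^{-1}),\qquad A_{21}=0,\qquad E|W'u|^q\le Cp^{-q/2}.$$
*Moreover, $\|\widehat\Sigma\|=O_p(p)$, and $\|\widehat WO-W\|=O_p((pT)^{-1/2})$ for a random block-diagonal orthogonal matrix $O$.*

*Proof.* The matrix $\Sigma=BB'+\Sigma_u$ has $K$ eigenvalues of order $p$, and the others are at most $M$. Let $U,V$ contain its leading eigenvectors and eigenvalues. Put $W^0=UV^{-1/2}$ and $A^0=W^{0\prime}B$. Then
$$A^0A^{0\prime}=I_K-W^{0\prime}\Sigma_uW^0=I_K+O(p^{-1}).$$
Write $A^0=O_0A$, with $O_0$ orthogonal and $A$ upper triangular with positive diagonal. Since $A'A=I_K+O(p^{-1})$, we have $A=I_K+O(p^{-1})$. Set $W=W^0O_0$.

The identity $\Sigma U=UV$ gives
$$U'u=V^{-1}U'B\,B'u+V^{-1}U'\Sigma_u u.$$
By Assumption 3.2, these terms have $L^q$ norms $O(1)$ and $O(p^{-1/2})$. This proves the moment bound.

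Davydov's inequality, applied entry by entry, gives $|\widehat\Sigma-\Sigma|=O_p(pT^{-1/2})$ and
$$T^{-1}\sum_tx_t1\{y_{t+1}\in I_h\}=B\,E(f1\{y\in I_h\})+O_p(\sqrt{p/T}).$$
By Davis–Kahan, $\|\widehat UO_1-U\|=O_p(T^{-1/2})$ for some orthogonal $O_1$. Therefore
$$\widehat U\widehat V^{-1/2}O_1=\widehat UO_1(O_1'\widehat U'\widehat\Sigma\widehat UO_1)^{-1/2}=W^0+O_p((pT)^{-1/2}).$$
It follows that $(O_1O_0)'\bar f_h=A\,E(f1\{y\in I_h\})+O_p(T^{-1/2})$.

By Assumption 3.1, the leading terms span the first $L$ coordinates, with $L$th singular value bounded away from zero. A second use of Davis–Kahan shows that $(O_1O_0)'\widehat\Psi$ is within $O_p(T^{-1/2})$ of a block-diagonal orthogonal matrix. ∎

Separate rotations of $\widehat W_1$ and $\widehat W_2$ only reparametrize Step 4, because its norms and cutoff are rotation invariant. They preserve the column space and the norm of $\widehat\Xi$. We may thus take $O=I_K$.

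Define
$$\varphi(\omega)=\chi(A'\omega)\,Ee^{i\omega'W'u},\qquad F_{D,P}(a,b)=\{1+P(i\omega/\sqrt p)\}\,\varphi(a,b-D'a).$$
Let $J(D,P)=\|\mathcal C(F_{D,P},F_{D,P})\|_*$, and define $\widehat J$ in the same way from $\widehat F_{D,P}$. We also use the norms
$$\|F\|_{(n)}^2=\iint|F(a,b)|^2(1+|a|)^{2n}e^{-|b|^2}\,da\,db.$$
Cauchy–Schwarz and $1+|z-a|\le(1+|z|)(1+|a|)$ give, for $n\ge0$,
$$\|\mathcal C(F,G)\|_*+\|\mathcal C(G,F)\|_*\le C_n\|F\|_{(n)}\|G\|_{(-n)}. \tag{6.1}$$

**Lemma 6.2.** *For each fixed $C_0$,*
$$\sup_{\|D\|\le1,\ |P|\le C_0}|\widehat J(D,P)-J(D,P)|=O_p(T^{-1/2}).$$

*Proof.* Replacing $\widehat W$ by $W$ changes $\widehat\varphi(\omega)$ by at most
$$C|\omega|\,\|\widehat\Sigma\|^{1/2}\|\widehat W-W\|=|\omega|\,O_p(T^{-1/2}),$$
simultaneously for all $\omega$. After this replacement, the mean is $\varphi(\omega)$ and the variance is at most $C/T$. By Fubini's theorem,
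$$Z^2:=\int|\widehat\varphi(\omega)-\varphi(\omega)|^2(1+|\omega|)^{-K-3}d\omega=O_p(T^{-1}).$$

Put $n=q+K$ and $F=F_{D,P}$. Write $\Delta=\widehat F_{D,P}-F=\Delta_1+\Delta_2$, splitting at $|a|=T^{1/(4n)}$. Since $|\varphi(\omega)|\le|\chi(A'\omega)|$, the function $F$ decays faster than every power, uniformly in $D$ and $P$. Hence $\|F\|_{(n)}\le C$, and the outer part satisfies $\|\Delta_2\|_{(0)}\le CT^{-1/2}$.

For the inner part, change variables to $\omega^*=(a,b-D'a)$. The Jacobian is one and $|\omega^*|\le2|\omega|$. Also,
$$|1+P(i\omega/\sqrt p)|^2(1+|a|)^{-2n}e^{-|b|^2}\le C(1+|\omega^*|)^{-K-3}.$$
Thus $\|\Delta_1\|_{(-n)}\le CZ$ and $\|\Delta_1\|_{(0)}\le CT^{1/4}Z$. By bilinearity and (6.1),
$$|\widehat J-J|\le C\|F\|_{(n)}\|\Delta\|_{(-n)}+C\|\Delta\|_{(0)}^2=O_p(T^{-1/2}).\qquad∎$$

The next lemma is the central step. It shows that polynomial multipliers cannot reproduce the effect of a change of direction on the contrast.

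Let $\mathcal V$ be the finite-dimensional complex span of
$$\mathcal C(\omega^\alpha\chi,\omega^\beta\chi),\qquad |\alpha|,|\beta|<q.$$
For a real $L\times(K-L)$ matrix $\Gamma$, put
$$\dot\chi_\Gamma=(a'\Gamma\nabla_b)\chi,\qquad \mathcal L\Gamma=\mathcal C(\dot\chi_\Gamma,\chi)+\mathcal C(\chi,\dot\chi_\Gamma).$$
Let $\|\cdot\|_{**}$ be the $L^2$ norm whose weight is the square of the weight in $\|\cdot\|_*$.

**Lemma 6.3.** *Under Assumptions 3.1 and 3.3 and condition (3.1), there is $c>0$ such that*
$$\inf_{G\in\mathcal V}\|\mathcal L\Gamma-G\|_{**}\ge c\|\Gamma\|\qquad\text{for all }\Gamma.$$

*Proof.* The left side is a seminorm on a finite-dimensional space, and $\mathcal V$ is closed. It suffices to show that $\mathcal L\Gamma\in\mathcal V$ forces $\Gamma=0$.

Suppose that $\mathcal L\Gamma\in\mathcal V$. All functions involved are continuous, so we may set $\tilde b=0$. The second term of $\mathcal L\Gamma$ then vanishes, because $E(s\mid r)=0$ gives $\nabla_b\chi(a,0)=0$. Invert the Fourier transform in $z$, using (2.2) and $m\wedge m=0$. We obtain
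$$\sum_{l=1}^L(\Gamma\nabla_b\kappa)_l\;\partial_lm\wedge m
=\sum_{|\alpha|,|\beta|<q}Q_{\alpha\beta}(b)\;\partial_r^\alpha(\kappa m)\wedge\partial_r^\beta m, \tag{6.2}$$
where the $Q_{\alpha\beta}$ are complex polynomials that do not depend on $r$.

We claim that, for each $l$, there are polynomials $R_\alpha$ such that
$$(\Gamma\nabla_b\kappa)_l=\sum_{|\alpha|<q}R_\alpha(b)\,\partial_r^\alpha\kappa. \tag{6.3}$$

Under Assumption 3.3(a), expand the right side of (6.2) by Leibniz's rule. For $r$ in a dense set, the wedge products of distinct vectors $\partial^\alpha m(r)$, one for each unordered pair, are linearly independent. Comparing the coefficients of $\partial_lm\wedge m$ gives (6.3) on that set, with polynomials that do not depend on $r$. Continuity extends it to all $r$.

Under Assumption 3.3(b), $\kappa$ does not depend on $r$. The $L$ functions $r\mapsto\partial_lm\wedge m$ are linearly independent. Indeed, $\partial_vm\wedge m\equiv0$ would make every ratio $m_h/\sum_km_k$ constant along $v$. Apply to (6.2), as an identity between functions of $r$, a linear functional equal to one on the $l$th of these functions and zero on the others. This gives (6.3) with only the term $\alpha=0$.

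Now suppose that row $l$ of $\Gamma$ is $e'\ne0$. Let $k(r,t)=\kappa(r,te)$, the conditional characteristic function of $e's$. It is smooth, and (6.3) gives
$$\partial_tk=\sum_\alpha R_\alpha(te)\,\partial_r^\alpha k,\qquad k(r,0)=1.$$
Differentiate this equation $j$ times at $t=0$. If $\partial_t^ik(r,0)$ is constant in $r$ for all $i\le j$, every term with $\alpha\ne0$ vanishes. Then $\partial_t^{j+1}k(r,0)$ is also constant. By induction, $k(r,\cdot)$ has the same Taylor series at zero as the entire function
$$k_0(t)=\exp\Big\{\int_0^tR_0(ve)\,dv\Big\}.$$
A characteristic function whose moment series converges everywhere equals that series. Thus $k(r,\cdot)=k_0$ for every $r$, and $e's$ is independent of $r$. By Marcinkiewicz's theorem it is normal. This contradicts (3.1). ∎

We next relate the population criterion to the loss. Put
$$\Xi_D=W_1-W_2D',\qquad \Gamma(D)=A_{11}^{-1}(A_{12}-DA_{22}).$$
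Since $A_{21}=0$,
$$\Xi_D'B=A_{11}\,(I_L,\ \Gamma(D)). \tag{6.4}$$

**Lemma 6.4.** *Under the conditions of Theorem 3.1, the following hold for large $p$.*

1. *There are $D_0=O(p^{-1})$ and $P_0\in\mathcal P_q$ with $|P_0|\le C$ and $J(D_0,P_0)\le Cp^{-q/2}$.*
2. *For fixed $C_0$, uniformly over $\|D\|\le p^{-1/2}$ and $|P|\le C_0$,*
$$J(D,P)\ge c\|\Gamma(D)\|-Cp^{-q/2}.$$

*Proof.* The noise $v_D=(\Xi_D,W_2)'u$ is centered and independent of $(f,y)$, and $E|\sqrt p\,v_D|^q\le C$. Taylor's formula gives
$$Ee^{i\omega'v_D}=1+Q_D(i\omega/\sqrt p)+O(p^{-q/2}|\omega|^q),$$
with $Q_D\in\mathcal P_q$ and $|Q_D|\le C$. Multiply by $1+P(i\omega/\sqrt p)$ and discard the monomials of degree at least $q$. The total remainder is $O\{p^{-q/2}(1+|\omega|)^{2q}\}$. Since $\chi$ is Schwartz, we obtain, in $\|\cdot\|_{(0)}$,
$$F_{D,P}(a,b)=G_{\Gamma,R}(A_{11}'a,A_{22}'b)+O(p^{-q/2}), \tag{6.5}$$
where
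$$\Gamma=\Gamma(D),\qquad G_{\Gamma,R}(a,b)=\{1+R(a,b)\}\,\chi(a,b+\Gamma'a).$$
Here $R$ is a complex polynomial of degree less than $q$, with coefficients $O(p^{-1})$. The contrast of the leading term of (6.5) is
$$|\det A_{11}|^{-1}\,\mathcal C(G_{\Gamma,R},G_{\Gamma,R})(A_{11}'z,A_{22}'b,A_{22}'\tilde b). \tag{6.6}$$

For part 1, take $D_0=A_{12}A_{22}^{-1}$, and let $1+P_0$ be the Taylor polynomial of $(1+Q_{D_0})^{-1}$ of degree $q-1$. Then $\Gamma=0$ and $R=0$. Expression (6.6) vanishes by (2.3), and (6.1) bounds the remainder.

For part 2, use $A\to I_K$ and change variables in (6.6) to get
$$J(D,P)\ge c\,\|\mathcal C(G_{\Gamma,R},G_{\Gamma,R})\|_{**}-Cp^{-q/2}.$$
In $\|\cdot\|_{(0)}$ we have
$$G_{0,R}=\chi+O(p^{-1}),\qquad G_{\Gamma,R}=G_{0,R}+\dot\chi_\Gamma+O(\|\Gamma\|^2+\|\Gamma\|/p).$$
Hence, by (6.1),
$$\mathcal C(G_{\Gamma,R},G_{\Gamma,R})=\mathcal C(G_{0,R},G_{0,R})+\mathcal L\Gamma+O(\|\Gamma\|^2+\|\Gamma\|/p).$$
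The first term on the right belongs to $\mathcal V$ exactly, including its part that is quadratic in $R$. Since $\|\Gamma\|\le Cp^{-1/2}$, the remainder is $o(\|\Gamma\|)$. Lemma 6.3 completes the proof. ∎

*Proof of Theorem 3.1.* The pair $(D_0,P_0)$ is feasible for large $p$. By Lemmas 6.2 and 6.4(1),
$$\widehat J(\widehat D,\widehat P)+\rho_{p,T}|\widehat P|\le\widehat J(D_0,P_0)+\rho_{p,T}|P_0|=O_p(\rho_{p,T}).$$
Thus $|\widehat P|=O_p(1)$. On the event $|\widehat P|\le C_0$, whose probability can be made arbitrarily close to one, Lemmas 6.2 and 6.4(2) apply. They give $\|\Gamma(\widehat D)\|=O_p(\rho_{p,T})$. By (6.4) and Lemma 6.1,
$$\widehat\Xi'B=(A_{11},0)+O_p(\rho_{p,T}),\qquad \|\widehat\Xi\|=O_p(p^{-1/2}).$$
Since $A_{11}\to I_L$, the loss is $O_p(\rho_{p,T})$. ∎

### 6.2 A pair of factor models

All the lower bounds use the following construction. Label the independent irrelevant factor as the last coordinate of $f$, and write its characteristic function as $e^\Lambda$.

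Divide the predictors into $K$ groups of nearly equal size. Give group $j$ the loading vector $je_j$, where $e_j$ is the $j$th coordinate vector, and call the resulting matrix $B$. For $0<\delta\le1$, put $S_\delta=I_K+\delta e_1e_K'$. Consider
$$x=B(f+v)+\zeta\qquad\text{and}\qquad x=B(S_\delta f+\tilde v)+\zeta. \tag{6.7}$$
The loading matrices are $B$ and $BS_\delta$. The vectors $v,\tilde v$ are centered and supported on coordinates $1$ and $K$, and $\zeta\sim N(0,I_p)$. These noises are independent of each other and of $(f,\epsilon)$, and are i.i.d. over time.

*Admissibility.* Suppose that $v$ and $\tilde v$ both satisfy
$$E|v|^q\le Cp^{-q/2},\qquad E|v|^{\bar q}\le C. \tag{6.8}$$
For $u=Bv+\zeta$, we have $E|u_i|^{\bar q}\le C$ and $\|\Sigma_u\|_1\le1+CpE|v|^2\le C$. Also, $p^{-1/2}B'u$ is the sum of a term bounded by $C\sqrt p\,|v|$ and a normal vector with bounded covariance. The second model is treated in the same way. Both therefore belong to $\mathcal M_p(q,M)$ for large $M$.

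If also $E|v|^8\le Cp^{-2}$, then for all periods $t,t'$,
$$\|v_t'B'Bv_{t'}\|_{L^4}\le Cp\|v\|_{L^8}^2\le C\sqrt p.$$
The cross terms and the centered Gaussian term in $u_t'u_{t'}$ obey the same bound. Hence $E|p^{-1/2}(u_t'u_{t'}-Eu_t'u_{t'})|^4\le C$. Together with serial independence, this gives Assumption 3.3 of FXY. Every choice of $v,\tilde v$ below has this eighth-moment bound when $q\ge4$, as stated in Remark 3.2.

*Separation.* For any $\Xi$, let $\ell_0,\ell_1$ be its losses in the two models. Put $w=\Pi(B'\Xi)e_1$, so that $|w|\le1$ and $|w-e_1|\le\ell_0$. The vector $S_\delta'w$ lies in the column space of $(BS_\delta)'\Xi$. Its last coordinate therefore satisfies $|w_K+\delta w_1|\le2\ell_1$. Thus $\delta(1-\ell_0)-\ell_0\le2\ell_1$, which gives
$$\max(\ell_0,\ell_1)\ge\delta/4.$$
By Le Cam's two-point argument, $\delta/4$ is a lower bound whenever the two sample laws are within total variation distance $1/2$.

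*Matching the laws.* The last factor is independent of the other factors and $y$ jointly. Hence the conditional characteristic functions of $f+v$ and $S_\delta f+\tilde v$, given $y$, agree at every frequency whose first and last coordinates $(a,b)$ satisfy
$$Ee^{i(a\tilde v_1+b\tilde v_K)}=e^{\Lambda(b)-\Lambda(b+\delta a)}\,Ee^{i(av_1+bv_K)}. \tag{6.9}$$

To solve (6.9), we split a signed Lévy measure into its positive and negative parts, as in the theory of quasi-infinitely divisible laws (Lindner, Pan and Sato, 2018).

**Lemma 6.5.** *Let $\mu$ be a real signed measure on $\mathbb R^2$ with $\int(1+|z|)^{\bar q}\,d|\mu|\le Cp^{-q/2}$. Suppose that its Fourier transform equals $\Lambda(b)-\Lambda(b+\delta a)$ on a neighborhood $\mathcal O$ of zero. Then there are centered $v,\tilde v$ satisfying (6.9) on $\mathcal O$, with*
$$E|v|^j+E|\tilde v|^j\le C'p^{-q/2},\qquad 2\le j\le\bar q.$$

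*Proof.* The transform and its gradient vanish at zero. Thus $\mu^+$ and $\mu^-$ have the same mass $\lambda\le C$ and the same first moment. Let $\tilde v$ and $v$ be compound Poisson vectors with Lévy measures $\mu^+$ and $\mu^-$, minus their common mean. The ratio of their characteristic functions is the exponential of the transform of $\mu$, which gives (6.9).

If $\lambda=0$, both vectors vanish. Otherwise, a compound Poisson sum with count $N$ and jump $Z$ has $j$th absolute moment at most
$$E(N^j)E|Z|^j\le C\lambda E|Z|^j\le C\int|z|^j\,d|\mu|.$$
Centering changes this bound by a constant factor only. ∎

### 6.3 Proof of Theorem 3.2

The assumptions were verified in Section 4.2. We use the classical fact that distinct characteristic functions can agree on a bounded interval (Feller, 1971, Chapter XV).

Choose $\Omega$ so that the Fourier transforms of all the $m_h$ vanish when the first frequency exceeds $\Omega$ in absolute value. Let $k$ be a real Schwartz function whose Fourier transform $\widehat k$ equals one on $[-\Omega,\Omega]$. With $\nu$ from (4.1), set
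$$\mu(dz_1,dz_2)=\{k(z_1)-k(z_1-\delta z_2)\}\,dz_1\,\nu(dz_2).$$
Writing the difference as an integral of $k'$ gives
$$\int(1+|z|)^{\bar q}\,d|\mu|\le C\delta\int|z_2|(1+|z_2|)^{\bar q}\,\nu(dz_2)\le C\delta.$$
The Fourier transform of $\mu$ is
$$\widehat k(a)\int e^{ibz}(1-e^{i\delta az})\,\nu(dz)=\widehat k(a)\{\Lambda(b)-\Lambda(b+\delta a)\}.$$

Take $\delta=p^{-q/2}$ and apply Lemma 6.5. The two conditional characteristic functions agree for $|a|\le\Omega$, and both vanish for $|a|>\Omega$. The two models in (6.7) therefore give exactly the same law of $(x,y)$. Hence $p^{-q/2}/4$ is a lower bound.

For the term $T^{-1/2}$, take $v=\tilde v=0$. The squared Hellinger distance between $(f,y)$ and $(S_\delta f,y)$ is
$$\sum_h\int\Big(\sqrt{\pi_h(S_\delta^{-1}f)}-\sqrt{\pi_h(f)}\Big)^2df
\le\delta^2\sum_h\int f_K^2(\partial_1\sqrt{\pi_h})^2\,df.$$
To see that the last integrals are finite, put
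$$N_h(f)=\sup_{|t|\le1}(\pi_h+|\partial_1^2\pi_h|)(f+te_1).$$
Positivity and Taylor's formula give $0\le\pi_h+t\,\partial_1\pi_h+t^2N_h/2$ for $|t|\le1$. Taking $t=\pm\sqrt{\pi_h/N_h}$ shows that $(\partial_1\sqrt{\pi_h})^2\le N_h$, and $N_h$ decays faster than every power.

The observations are the same random transformation of these two pairs. Their sample laws therefore have squared Hellinger distance at most $CT\delta^2$. Taking $\delta=cT^{-1/2}$ makes the total variation distance at most $1/2$. The larger of the two lower bounds proves the theorem. ∎

### 6.4 Proof of Theorem 3.3

The last factor has all moments. By the Lévy–Khintchine formula, every derivative of $\Lambda$ of order at least two is bounded.

Fix a real even smooth function $\theta$ on $\mathbb R^2$ that equals one on the unit ball and vanishes outside the ball of radius two. For $\Omega\ge1$, let $\mu$ have Fourier transform
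$$\{\Lambda(b)-\Lambda(b+\delta a)\}\,\theta(a/\Omega,b/\Omega).$$
This transform is conjugate symmetric, so $\mu$ is real. Its derivatives up to order $\bar q+3$ are bounded by $C\delta\Omega^2$, and its support has area at most $C\Omega^2$. Integration by parts bounds the density of $|\mu|$ by $C\delta\Omega^4(1+|z|)^{-\bar q-3}$. Thus Lemma 6.5 applies with $\delta=p^{-q/2}\Omega^{-4}$ and the ball of radius $\Omega$.

Convolve the densities of $(f+v,y)$ and $(S_\delta f+\tilde v,y)$, in coordinates $1$ and $K$, with the kernel whose transform is $\theta(2a/\Omega,2b/\Omega)$. The results coincide by (6.9).

This kernel has integral one, and all its moments of positive order vanish. The derivatives of the two densities have $L^1$ norms bounded uniformly in $\delta$ and in the noise laws. By Taylor's formula, the convolution changes each density by at most $C_n\Omega^{-n}$ in $L^1$, for every $n$. The sample laws are therefore within total variation distance $C_nT\Omega^{-n}$.

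Take $n\ge4/\gamma$ and $\Omega=C_\gamma T^{\gamma/4}$, with $C_\gamma$ large. The distance is then at most $1/2$, and $\delta/4=c_\gamma p^{-q/2}T^{-\gamma}$. ∎

### 6.5 Proofs of Proposition 3.1 and Corollary 3.1

For a normal last factor, $\Lambda(b)-\Lambda(b+\delta a)=\delta ab+\delta^2a^2/2$. Take $\delta=1/(2p)$. On coordinates $1$ and $K$, let $v$ and $\tilde v$ be centered normal vectors with covariance matrices
$$p^{-1}I_2\qquad\text{and}\qquad p^{-1}I_2-\begin{pmatrix}\delta^2&\delta\\ \delta&0\end{pmatrix}.$$
Both matrices are positive definite. Condition (6.8) holds, and (6.9) holds at all frequencies. The observation laws coincide, which proves the proposition.

In the corollary, sufficiency is Theorem 3.1. Suppose that (3.1) fails. In each of the three cases, some irrelevant factor is then normal and independent of all the others. This is immediate for $K=L+1$, and follows from Cramér's theorem for independent factors. A spherical law with one normal projection is itself normal. Proposition 3.1 now rules out the stated rate along $T=p^q$. ∎
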